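# The Cost of Censoring in Wasserstein-Kaplan-Meier Survival Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-Kaplan-Meier regression combines the survival curves of $n$ subgroups, each with its own random survival and censoring distributions and a Poisson sample size of mean $\lambda_n$. We ask how much of the bias due to censoring any method can remove. Our main tool is a randomization that, at a fixed horizon, turns an independently right-censored sample into one censored only at time zero. If the probability of being at risk at the horizon is at least $h$ and atoms are allowed, the least worst-case bias for a survival probability from $N$ observations is exactly $1/(\varrho^N+\varrho^{-N})$, where $\varrho=(1+\sqrt h)/(1-\sqrt h)$. For regression, we assume bounded predictors and survival times and a follow-up probability of at least $\eta$. If $\lambda_n/\log n\to\infty$, the minimax error for the predicted mean survival time is of order $n^{-1/2}+(\lambda_n\log n)^{-1}$ at predictor values where the regression function needs no projection. We find the exact constant when the second term dominates and the follow-up condition is imposed on average. Finally, for a regression function in a known finite-dimensional family, the rate $n^{-1/2}$ in the Wasserstein metric is attainable for every $\eta$ if and only if $\lambda_n/\log n\to\infty$.

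**Keywords:** Chebyshev polynomials, Fréchet regression, Markov-Krein correspondence, minimax risk, survival analysis

## 1 Introduction

Survival data often come from many subgroups that differ both in prognosis and in follow-up. The Wasserstein-Kaplan-Meier (WKM) regression of Zhou and Müller (2025) computes a Kaplan-Meier (KM) curve in each subgroup and uses these curves as responses in Fréchet regression (Petersen and Müller, 2019). For $n$ subgroups of expected size $\lambda_n$, with $\lambda_n/\log n\to\infty$, they obtain the rate $n^{-1/2}+\lambda_n^{-1/4}$. Averaging over subgroups reduces the variance of the curves but not their bias, so any improvement depends on how much bias can be removed.

For uncensored data, Peng et al. (2026) showed that bounded sample sizes do not identify the Wasserstein barycenter. With samples of size $N$, Bourarach et al. (2026) found its minimax rate to be $n^{-1/2}+N^{-1/2}+(N\log 2n)^{-1/4}$. Their estimator relies on unbiased estimates of the mean and higher L-moments of each distribution, which are unavailable under censoring. The bias of the KM estimator itself was studied by Gill (1980), Zhou (1988) and Stute (1994), and a jackknife correction by Stute and Wang (1994). These papers analyze particular estimators and do not determine the best possible correction.

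The closest lower bound is that of Zeng et al. (2024) for treatment effects with $d$ covariate categories and $m$ subjects. They bound the minimax error below by $m^{-1/2}+d/(m\log m)$ and above by $m^{-1/2}+d/m$. Like theirs, our arguments use the duality between moment matching and polynomial approximation (Jiao et al., 2015; Wu and Yang, 2019); see Lee and Weidner (2021) for polynomial bounds on treatment effects. The additional difficulty here is that censoring can occur at any time, so the approximation problem is infinite-dimensional.

This paper makes three contributions. First, we reduce arbitrary independent censoring to censoring at time zero, exactly and at every sample size. This gives the least possible worst-case bias for a survival probability when the probability of being at risk is bounded below. Second, we find the minimax rate for the mean of the WKM regression function where that function needs no projection, and the exact asymptotic risk under an averaged follow-up condition. When bias dominates, averaging KM curves loses a factor of order $\log n$. Third, for a finite-dimensional regression function, we show that $\lambda_n/\log n\to\infty$ is necessary and sufficient for the parametric Wasserstein rate to be attainable at every level of censoring. Zhou and Müller use this condition to rule out empty subgroups, and their bound gives the parametric rate only once $\lambda_n\gtrsim n^2$.

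Section 2 describes the model. Section 3 presents the reduction and the estimator, and Section 4 gives the minimax results. Computation is covered in Section 5 and open questions in Section 6. Proofs are in the Supplementary Material.

## 2 Preliminaries

Write $F_\mu$, $S_\mu=1-F_\mu$ and $F_\mu^{-1}$ for the distribution, survival and quantile functions of $\mu$. Fix $0<\tau<\infty$. Let $\mathcal W$ be the space of probability measures on $[0,\tau]$ with the metric
$$d_{\mathcal W}(\mu_1,\mu_2)=\|F_{\mu_1}^{-1}-F_{\mu_2}^{-1}\|_{L^2(0,1)}.$$
Let $\mathcal W_0$ consist of those $\mu\in\mathcal W$ with continuous $F_\mu$ and $F_\mu^{-1}(1)=\tau$.

The subgroups are independent copies $(Z_i,\mu_i,\nu_i)$, $i\le n$, of a triple $(Z,\mu,\nu)$. Here $Z\in\mathbb R^p$ is a predictor, $\mu\in\mathcal W_0$ is a survival distribution, and $\nu$ is a censoring distribution on $[0,\infty)$. The three components may be dependent. The law of $Z$ is fixed, with bounded support and positive definite covariance $\Sigma$.

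The subgroup sizes $N_i$ are independent Poisson variables with known mean $\lambda_n$, independent of the triples. Each subject in subgroup $i$ has independent times $T\sim\mu_i$ and $C\sim\nu_i$. We observe $Z_i$ and, for each subject, $Y=\min(T,C)$ and $\delta=\mathbf 1_{T\le C}$.

For a fixed predictor value $z$, put
$$w(z)=1+(Z-EZ)^{\mathrm T}\Sigma^{-1}(z-EZ),\qquad B(z)=E\{w(z)F_\mu^{-1}\}.$$
The regression function $m(z)$ is the element of $\mathcal W$ whose quantile function is closest to $B(z)$ in $L^2$. Let $\hat w_i(z)$ be the weights computed from the sample mean and covariance. The WKM estimator applies the same projection to $\hat B(z)=n^{-1}\sum_i\hat w_i(z)F_{\hat\mu_i}^{-1}$, where $\hat\mu_i$ is the KM estimator. Following Efron (1967), the KM curve is zero from the largest observation on. We set it to zero in an empty subgroup.

We write $a_n\lesssim b_n$ for inequality up to a constant, $a_n\asymp b_n$ when this holds in both directions, and $a_n\sim b_n$ when $a_n/b_n\to1$. The Chebyshev polynomial of degree $K$ is $\mathsf T_K$.

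## 3 Methodology

### 3.1 Moving all censoring to time zero

Consider one sample of size $N$ from nonrandom distributions $\mu,\nu$ on $[0,\infty)$. In this subsection both may have atoms. Fix a horizon $t>0$. Call a subject a *survivor* if $T>t$ and $C\ge t$, which is an observable event. Let $r=S_\mu(t)S_\nu(t-)$ be its probability and $R$ the number of survivors.

The other subjects leave one at a time in order of their observed times, with deaths before censorings at ties. For $R<y\le N$, let $\delta_{[y]}$ be the death indicator of the subject whose departure reduces the number remaining from $y$ to $y-1$. Define a random integer $M$ by reading the sample backwards in time:

> Start with $M=R$. For $y=R+1,\ldots,N$, if $\delta_{[y]}=1$, replace $M$ by $y$ with probability $1/(y-M)$.

**Lemma 1.** *Suppose $P(Y\ge t)>0$. There is a random variable $X$, whose law does not depend on $N$, with*
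$$P(Y\ge t)\le X\le1,\qquad E(1/X)=1/S_\nu(t-),\qquad E(r/X)=S_\mu(t).$$
*For every $N$, the law of $(R,M-R,N-M)$ is the mixture over $X$ of the multinomial laws with $N$ trials and probabilities $(r,X-r,1-X)$.*

The output therefore behaves like a sample in which each subject is lost at time zero with probability $1-X$ and is otherwise followed to the horizon. The law of $X$ comes from the classical Markov-Krein correspondence, and the law of $M$ given the data is a form of Kerov's transition measure (Kerov, 1993). To our knowledge, the exact finite-sample link between them for censored data is new.

For a sequence $g$ with $g(0)=1$, define
$$\tilde S_g(t)=\frac12+E\left[\Big(\frac RM-\frac12\Big)\{1-g(M)\}\,\Big|\,\text{data}\right],\tag{1}$$
where the product is zero if $M=0$. In the representation of Lemma 1, $R$ is binomial with parameters $M$ and $r/X$, given $(M,X)$. With $q(x)=E\{g(M)\mid X=x\}$, it follows that
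$$|E\tilde S_g(t)-S_\mu(t)|=\big|E\{(r/X-\tfrac12)\,q(X)\}\big|\le\tfrac12E|q(X)|.\tag{2}$$
This holds for fixed $N$, and for Poisson $N$ if $g$ is bounded. Bias reduction is now an approximation problem in one variable.

**Theorem 1.** *Let $N\ge1$, $t>0$, $0<h<1$ and $\varrho=(1+\sqrt h)/(1-\sqrt h)$. Then*
$$\inf_{\check S}\ \sup_{(\mu,\nu):\,P(Y\ge t)\ge h}|E\check S-S_\mu(t)|=\frac1{\varrho^N+\varrho^{-N}},$$
*where the infimum is over all estimators based on $N$ observations. It is attained by (1) when $g(0),\ldots,g(N)$ are the Bernstein coefficients of*
$$q(x)=\mathsf T_N\Big(\frac{1+h-2x}{1-h}\Big)\Big/\mathsf T_N\Big(\frac{1+h}{1-h}\Big).$$

By comparison, the KM estimator has worst-case bias at least $(1-h)^N/2$ under any tail convention. For small $h$, its bias is small only if $N\gg1/h$, whereas $N\gg1/\sqrt h$ suffices for the optimal estimator. At $N=10$ and $h=0.1$, the two values are $0.174$ and $0.0014$. The correction can have large variance, so it is useful mainly when many subgroups are averaged.

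### 3.2 Bias-corrected survival regression

The mean survival time predicted at $z$ is
$$\psi(z)=\int_0^1F_{m(z)}^{-1}(\alpha)\,d\alpha.$$
Let $\hat\psi(z)$ be the integral of $\hat B(z)$. This is the mean of the WKM fit before projection, and also after projection whenever all $\hat w_i(z)\ge0$.

To improve on it, we choose $g$ to balance bias against variance. The function
$$\varphi(\zeta)=-\frac\pi\zeta\cos\sqrt{\zeta+\pi^2/4}$$
is entire, with $\varphi(0)=1$. Fix $\beta\in(0,1)$, put $L_n=\log(e+n/\lambda_n)$, and define $g$ by
$$\sum_{k\ge0}g(k)\frac{\theta^k}{k!}=\Big(1-\frac\theta{\lambda_n}\Big)e^{\beta\theta}\varphi(4\beta^2L_n\theta).\tag{3}$$
With $\tilde S_{g,i}$ denoting (1) in subgroup $i$, the proposed estimator is
$$\tilde\psi(z)=\frac1n\sum_{i=1}^n\hat w_i(z)\int_0^\tau\tilde S_{g,i}(t)\,dt.\tag{4}$$
Both $\hat\psi(z)$ and $\tilde\psi(z)$ are truncated to $[0,\tau]$, and set to zero if the sample covariance is singular.

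## 4 Theory

Fix $\eta\in(0,1)$ and write $\omega=(1-\eta)/\eta$. We use the following conditions.

(C1) $S_\nu(\tau)\ge\eta$ almost surely.

(C1′) $E\{1/S_\nu(\tau)\mid Z\}\le1/\eta$ almost surely.

(C2) $\lambda_n/\log n\to\infty$.

Together with the assumptions of Section 2, (C1) and (C2) contain the conditions of Zhou and Müller (2025). Condition (C1′) is weaker than (C1), since it bounds the odds of incomplete follow-up by $\omega$ only on average.

Let $\mathcal P$ be the class of laws of $(Z,\mu,\nu)$ that satisfy (C1) and for which $B(z)$ is the quantile function of an element of $\mathcal W$. The last requirement holds if $w(z)\ge0$ almost surely, or if the linear model for conditional mean quantile functions is correct at $z$. Define $\mathcal P'\supset\mathcal P$ in the same way with (C1′). For either class, let $\mathcal R_n$ be the minimax expected absolute error for $\psi(z)$.

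**Theorem 2.** *Assume (C2).*

*(i) We have*
$$\mathcal R_n(\mathcal P)\asymp\mathcal R_n(\mathcal P')\asymp\frac1{\sqrt n}+\frac1{\lambda_n\log n},$$
*and $\tilde\psi(z)$ attains this rate.*

*(ii) If $\lambda_n\log n=o(\sqrt n)$, then*
$$\mathcal R_n(\mathcal P')\sim\frac\pi8\cdot\frac{\tau\,\omega\,E|w(z)|}{\lambda_n\log(n/\lambda_n)}.$$
*The maximum risk of $\tilde\psi(z)$ over $\mathcal P'$ is at most $\beta^{-2}+o(1)$ times this value. Moreover, $\mathcal R_n(\mathcal P)\ge\tau\omega/(8\lambda_n\log n)$ for large $n$.*

*(iii) If $\lambda_n=o(\sqrt n)$, the maximum risk of $\hat\psi(z)$ over either class is asymptotic to*
$$\frac1e\cdot\frac{\tau\,\omega\,E\max\{w(z),0\}}{\lambda_n}.$$

Without censoring, regressing the sample means of the nonempty subgroups gives the rate $n^{-1/2}$. The second term in (i) is therefore due entirely to censoring. Under (C2), the parametric rate for the mean is possible exactly when $\lambda_n\gtrsim\sqrt n/\log n$. The estimator (4) does not use $\eta$, and its constant approaches the optimal one as $\beta\uparrow1$.

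We next consider the whole regression function. Let $\mathcal V$ be the known linear span of the quantile functions of finitely many distinct elements of $\mathcal W$, at least two of which lie in $\mathcal W_0$. Let $\mathcal R_n^{\mathcal V}(\eta)$ be the minimax expected $d_{\mathcal W}$ error for $m(z)$ over all laws that satisfy (C1) and $B(z)\in\mathcal V$. The individual quantile functions $F_{\mu_i}^{-1}$ need not lie in $\mathcal V$.

**Theorem 3.** *If (C2) holds, then $\mathcal R_n^{\mathcal V}(\eta)\asymp n^{-1/2}$ for every $\eta\in(0,1)$. If (C2) fails, then for every $\varepsilon>0$ there is an $\eta\in(0,1)$ such that $\mathcal R_n^{\mathcal V}(\eta)\ge n^{-\varepsilon}$ for infinitely many $n$.*

The lower bound holds even when every $\mu_i$ equals one of two known distributions. Smoothness assumptions on the survival distributions therefore cannot replace (C2).

## 5 Implementation

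The conditional expectation in (1) can be computed without simulation. Start from the unit mass at $R$. At each $y$ with $\delta_{[y]}=1$, in increasing order, move the fraction $1/(y-k)$ of the mass at each $k<y$ to $y$. This gives the conditional law of $M$ in $O(N^2)$ operations.

The curve $\tilde S_g$ is constant between observed times, so each integral in (4) takes $O(N_i^3)$ operations. The coefficients in (3) are computed once by multiplying power series. The final step is ordinary least squares.

## 6 Discussion

The lower bounds that exceed $n^{-1/2}$ use dependence between the survival and censoring distributions of a subgroup, which the WKM model allows. Within each subgroup, censoring remains independent.

The constant in Theorem 2 is exact under (C1′). Under (C1) we determine the rate, but our upper and lower constants differ by a factor of up to $2\pi E|w(z)|$. Closing that gap remains open, as does finding the exact constant for the unrestricted Wasserstein risk. The gain of (4) over KM averaging is a worst-case asymptotic statement, and we have not assessed it on data.

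# SUPPLEMENTARY MATERIAL

## S.1 Proofs

Throughout, $\lambda=\lambda_n$, and $[t]$ denotes the unit mass at $t$.

### S.1.1 Proof of Lemma 1

If $r=1$, take $X=1$. Assume $r<1$ and put $h_*=P(Y\ge t)$.

*Step 1: a uniform time scale.* Attach a variable $U$ to each subject. If its observed time $y$ is not an atom of the law of $Y$, set $U=P(Y\ge y)$. Otherwise split the interval $(P(Y>y),P(Y\ge y))$ into an upper part of length $P(Y=y,\delta=1)$ and a lower part. Draw $U$ uniformly from the upper part for a death and from the lower part for a censoring.

Then $U$ is uniform on $(0,1)$. Almost surely, subjects leave in order of decreasing $U$, and the survivors are those with $U\le r$. Let $\xi(u)=P(\delta=1\mid U=u)$, so that $\xi=1$ on $(r,h_*)$.

On $[0,t]$, $S_\mu$ is the product integral of the hazard measure $P(Y\in dy,\delta=1)/P(Y\ge y)$. An atom with upper part $(u_0,u_1)$ contributes the factor $u_0/u_1=\exp(-\int_{u_0}^{u_1}du/u)$. The continuous part contributes $\exp\{-\int\xi(u)\,du/u\}$, integrated outside the intervals of the atoms. Hence
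$$S_\mu(t-)=\exp\Big\{-\int_{h_*}^1\frac{\xi(u)}u\,du\Big\},\qquad S_\mu(t)=\exp\Big\{-\int_r^1\frac{\xi(u)}u\,du\Big\}.\tag{5}$$

*Step 2: a product identity.* Condition on $N-R=k$. The $k$ departing subjects are i.i.d., with $v=(U-r)/(1-r)$ uniform and death probability $\xi_0(v)=\xi\{r+(1-r)v\}$ given $v$. Sort them as $v_1<\dots<v_k$, with death indicators $\epsilon_1,\ldots,\epsilon_k$.

The variable $J=M-R$ starts at zero. At step $j$, if $\epsilon_j=1$, it jumps to $j$ with probability $1/(j-J)$. The law of its final value $J_k$ does not depend on $R$. For $a>0$,
$$\Big(1-\frac1{j-J}\Big)\frac1{a+J}+\frac1{j-J}\cdot\frac1{a+j}=\frac1{a+J}\Big(1-\frac1{a+j}\Big).$$
By induction,
$$E\Big(\frac a{a+J_k}\,\Big|\,\epsilon_1,\ldots,\epsilon_k\Big)=\prod_{j=1}^k\Big(1-\frac{\epsilon_j}{a+j}\Big).\tag{6}$$

*Step 3: the mixing law.* Let $X_0\in[0,1]$ be a subsequential limit in law of $J_k/k$. Take $a=\zeta k$ in (6), with $\zeta>0$. Since $\max_j|v_j-j/k|\to0$ almost surely, the law of large numbers and bounded convergence give
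$$E\frac\zeta{\zeta+X_0}=\Phi(\zeta):=\exp\Big\{-\int_0^1\frac{\xi_0(v)}{\zeta+v}\,dv\Big\}.\tag{7}$$

Put $X=r+(1-r)X_0$. Deaths at time $t$ come first in the sorted list, and each forces a jump. Thus $X_0\ge(h_*-r)/(1-r)$, so $X\ge h_*$. For $s>0$, take $\zeta=(r+s)/(1-r)$ in (7) and use $\xi=1$ on $(r,h_*)$ to get
$$E\frac1{X+s}=\frac1{h_*+s}\exp\Big\{-\int_{h_*}^1\frac{\xi(u)}{u+s}\,du\Big\}.$$
Letting $s\downarrow0$ and using (5) gives $E(1/X)=S_\mu(t-)/h_*=1/S_\nu(t-)$. Hence $E(r/X)=S_\mu(t)$.

*Step 4: exactness for every $k$.* Fix $a>0$. Put $A_k=E\{a/(a+J_k)\}$ and $\binom{a+k}k=(a+1)\cdots(a+k)/k!$. By (6),
$$\binom{a+k}kA_k=\int_{0<v_1<\dots<v_k<1}\prod_{j=1}^k\{a+j-\xi_0(v_j)\}\,dv.$$

Consider a birth process on $[0,1]$ whose $j$th birth occurs at rate $\{a+j-\xi_0(v)\}/(\zeta+v)$. The rates are positive and at most linear in $j$, so the process does not explode. With $v_0=0$ and $v_{k+1}=1$, the density of exactly $k$ births at $v_1<\dots<v_k$ is
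$$\frac1{\Phi(\zeta)}\prod_{j=1}^k\frac{a+j-\xi_0(v_j)}{\zeta+v_j}\prod_{j=1}^{k+1}\Big(\frac{\zeta+v_{j-1}}{\zeta+v_j}\Big)^{a+j}
=\frac{(1-s)^{a+1}s^k}{\Phi(\zeta)}\prod_{j=1}^k\{a+j-\xi_0(v_j)\},$$
where now $s=1/(1+\zeta)$. The total probability is one, so
$$\sum_{k\ge0}\binom{a+k}k(1-s)^{a+1}s^kA_k=\Phi(\zeta),\qquad0<s<1.\tag{8}$$

Let $J_k'$ be binomial with parameters $k$ and $X_0$, given $X_0$. Draw $k$ independently from the negative binomial weights in (8). Given $X_0$, the thinned variable $J'_k$ is negative binomial of the same form, with $s$ replaced by $s'=X_0/(\zeta+X_0)$. The conditional mean of $a/(a+J_k')$ is therefore
$$\sum_{j\ge0}\binom{a+j-1}j(1-s')^{a+1}s'^j=1-s'=\frac\zeta{\zeta+X_0}.$$
By (7), the numbers $E\{a/(a+J_k')\}$ also satisfy (8). Uniqueness of power series shows that they equal $A_k$, for every $k$ and every $a>0$.

The functions $a\mapsto1/(a+j)$, $0\le j\le k$, are linearly independent, so $J_k$ and $J_k'$ have the same law. Since $R$ is binomial with parameters $N$ and $r$, the multinomial statement follows. □

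### S.1.2 Priors for the lower bounds

We use Le Cam's two-point bound. If two models have targets at distance $\Delta$ and data laws at total variation distance $\mathrm{TV}$, every estimator has expected error at least $\Delta(1-\mathrm{TV})/2$ under one of them. The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\mathrm{TV}\le H$.

For increasing nodes $x_j\in(0,1]$, let $\ell_j=\prod_{i\ne j}x_i/(x_i-x_j)$ and $\Lambda=\sum_j|\ell_j|$. The signs of the $\ell_j$ alternate, starting with plus. Lagrange interpolation gives
$$\sum_j\ell_jf(x_j)=f(0)\tag{9}$$
for every polynomial $f$ of degree less than the number of nodes. In particular, $\Lambda\ge1$. We use two sets of nodes.

*Nodes A.* Given $h\in(0,1)$, define $x_0,\ldots,x_K\in[h,1]$ by $(1+h-2x_j)/(1-h)=\cos(j\pi/K)$. Applying (9) to $\mathsf T_K\{(1+h-2x)/(1-h)\}$ gives
$$\Lambda=\mathsf T_K\Big(\frac{1+h}{1-h}\Big)=\frac{\varrho^K+\varrho^{-K}}2.\tag{10}$$

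*Nodes B.* Put $c=\cos\{\pi/(2K)\}$ and define $x_1,\ldots,x_K$ by $c-(1+c)x_j=\cos(j\pi/K)$. Since $\mathsf T_K(c)=0$, the function $f(x)=-\mathsf T_K\{c-(1+c)x\}/x$ is a polynomial of degree $K-1$. Applying (9) gives
$$\sum_j\frac{|\ell_j|}{x_j}=(1+c)\mathsf T_K'(c)=K\cot\frac\pi{4K}\sim\frac{4K^2}\pi.\tag{11}$$

For either set, define priors $\Pi_\pm$ on pairs $(x,D)$. Take $x=x_j$ with probability $|\ell_j|/\Lambda$, and set $D=\mathbf 1\{\pm\ell_j>0\}$. The law of $x$ is the same under both priors, and
$$E_+\{Df(x)\}-E_-\{Df(x)\}=\frac1\Lambda\sum_j\ell_jf(x_j),\qquad E_\pm D=\frac12\pm\frac1{2\Lambda}.\tag{12}$$

In the *reduced experiment*, we observe $N$, a binomial count $M$ with parameters $N$ and $x$, and, if $M\ge1$, the label $D$. Put $\mathsf B_{N,k}(x)=\binom Nkx^k(1-x)^{N-k}$, which vanishes at zero for $k\ge1$. By (9) and (12), the two priors give identical laws in this experiment whenever $N$ is less than the number of nodes.

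For larger $N$, let $\Pi_\pm^*=(1-1/K)\Pi_\pm+\Pi_0/K$. Under $\Pi_0$, $x$ is uniform on $[K^{-2},1]$ and $D$ is an independent fair bit.

**Lemma 2.** *Fix $\varepsilon>0$. Suppose $L\to\infty$, $\lambda'/L\to\infty$ and $\lambda'\le L^2$. Let $K=\lceil(1+\varepsilon)\sqrt{\lambda'L}\rceil$ and let $N$ be Poisson with mean $\lambda'$. For either set of nodes, the reduced experiments under $\Pi_\pm^*$ eventually satisfy $H^2\le e^{-(1+\varepsilon/2)L}$.*

*Proof.* First fix $N$ with $N+1\le(1+\varepsilon)\lambda'$, so that eventually $N+1\le K^2$. The signed measure $\sigma=\Lambda^{-1}(\sum_j\ell_j[x_j]-[0])$ has total variation norm at most 2 and annihilates polynomials of degree less than $K$. Put $\Delta_k=\int\mathsf B_{N,k}\,d\sigma$.

Let $\mathsf L_j$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|\mathsf L_j|\le\sqrt{2j+1}$. The spectral decomposition of the Bernstein-Durrmeyer operator (Derriennic, 1981), also used by Bourarach et al. (2026), states that
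$$(N+1)\sum_{k=0}^N\mathsf B_{N,k}(x)\mathsf B_{N,k}(y)=\sum_{j=0}^N\mathsf L_j(x)\mathsf L_j(y)\prod_{i=1}^j\frac{N+1-i}{N+1+i}.$$
The product is at most $e^{-j^2/(N+1)}$. Integrating against $\sigma\otimes\sigma$ removes the terms with $j<K$, so
$$(N+1)\sum_k\Delta_k^2\le4(N+1)^2e^{-K^2/(N+1)}.$$

The outcome $M=0$ has the same probability under both priors. For $k\ge1$ and either value of $D$, the two probabilities differ by at most $|\Delta_k|$. Because of the component $\Pi_0$, each is at least
$$\frac1{2K}\int_{K^{-2}}^1\mathsf B_{N,k}(x)\,dx\ge\frac{(1-K^{-2})^{N+1}}{2K(N+1)}\ge\frac1{8K(N+1)}.$$
Given $N$, we thus have $H^2\le16K(N+1)\sum_k\Delta_k^2\le64K^5e^{-(1+\varepsilon)L}$.

The remaining values of $N$ have probability at most $e^{-c_\varepsilon\lambda'}$ for some $c_\varepsilon>0$. Since $K\lesssim L^{3/2}$ and $\lambda'/L\to\infty$, averaging over $N$ proves the lemma. □

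### S.1.3 Proof of Theorem 1

The stated $g$ satisfies $g(0)=q(0)=1$ and $\sum_kg(k)\mathsf B_{N,k}=q$. Lemma 1 gives $X\in[h,1]$, where $|q|\le2/(\varrho^N+\varrho^{-N})$. The upper bound follows from (2).

For the lower bound, use Nodes A with $K=N$. Given $(x,D)$, take $\mu=[(1+D)t]$ and $\nu=(1-x)[0]+x[3t]$. Then $P(Y\ge t)=x\ge h$ and $S_\mu(t)=D$. The sample can be generated from the reduced experiment, so any estimator has the same average expectation under $\Pi_+$ and $\Pi_-$. The average targets differ by $1/\Lambda$. Some pair therefore has absolute bias at least $1/(2\Lambda)$, and (10) completes the proof. □

For the comparison after Theorem 1, take $x=h$ in this construction. The KM estimator equals $D$ unless every subject is censored. That event has probability $(1-h)^N$ and carries no information about $D$.

### S.1.4 Proof of Theorem 2

*The regression step.* Let $(Z_i,V_i)$ be i.i.d. with $EV^2<\infty$. Put $\tilde Z=(1,Z^{\mathrm T})^{\mathrm T}$, and define $\tilde z$ likewise. Let $\Gamma=E\tilde Z\tilde Z^{\mathrm T}$, with sample version $\hat\Gamma$, and let $\vartheta=\Gamma^{-1}E(\tilde ZV)$. Then
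$$\frac1n\sum_i\hat w_i(z)V_i-E\{w(z)V\}=\tilde z^{\mathrm T}\hat\Gamma^{-1}\frac1n\sum_i\tilde Z_i(V_i-\tilde Z_i^{\mathrm T}\vartheta).$$
The summands on the right are centered, with second moments $\lesssim EV^2$. Let $\mathcal E$ be the event that the least eigenvalue of $\hat\Gamma$ is at least half that of $\Gamma$. Chebyshev's inequality gives $P(\mathcal E^c)\lesssim1/n$, and
$$E\Big[\mathbf 1_{\mathcal E}\Big|\frac1n\sum_i\hat w_i(z)V_i-E\{w(z)V\}\Big|\Big]\lesssim(EV^2/n)^{1/2}.\tag{13}$$

*Upper bounds in (i) and (ii).* Write $G(\theta)$ for (3) and $L=L_n$. Condition on $(\mu,\nu)$. Lemma 1 applies at every $t\in(0,\tau)$, and $M$ is Poisson with mean $\lambda X$ given $X$. Hence $q(x)=e^{-\lambda x}G(\lambda x)$. Since $|\varphi(\zeta)|\le\pi/\zeta$ for $\zeta>0$,
$$|q(x)|\le\frac\pi{4\beta^2\lambda L}\cdot\frac{1-x}x.$$
By (2) and Lemma 1, the conditional bias of $\tilde S_g(t)$ is at most
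$$\frac\pi{8\beta^2\lambda L}\Big\{\frac1{S_\nu(\tau)}-1\Big\}\tag{14}$$
in absolute value.

To bound the variance, note that $\sqrt{\zeta+\pi^2/4}$ lies within $\pi/2$ of one of $\pm\sqrt\zeta$. Thus $|\varphi(\zeta)|\lesssim e^{|\operatorname{Im}\sqrt\zeta|}$ on $\mathbb C$. With $y=|\operatorname{Im}\sqrt\theta|$ we have $\operatorname{Re}\theta=|\theta|-2y^2$, so for $\lambda\ge1$,
$$|G(\theta)|\lesssim(1+|\theta|)e^{\beta(|\theta|-2y^2+2y\sqrt L)}\le(1+|\theta|)e^{\beta|\theta|+\beta L/2}.$$
Cauchy's estimate on $|\theta|=k/\beta$ and Stirling's formula give $|g(k)|\lesssim k^{3/2}\beta^ke^{\beta L/2}$ for $k\ge1$. Here and below, constants may depend on $\beta$. It follows that $g(k)^2\lesssim e^{\beta L}/(k+1)$ for all $k$, and therefore
$$E\{g(M)^2\mid X\}\lesssim\frac{e^{\beta L}}{\lambda X}.$$

For $V=\int_0^\tau\tilde S_g(t)\,dt$, Jensen's inequality, Lemma 1 and (C1′) now give $EV^2\lesssim1+e^{\beta L}/\lambda$. On $\mathcal P'$ we have $\psi(z)=E\{w(z)\int_0^\tau S_\mu(t)\,dt\}$. Combining (13), (14) and (C1′),
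$$\sup_{\mathcal P'}E|\tilde\psi(z)-\psi(z)|\le\frac{\pi\tau\omega E|w(z)|}{8\beta^2\lambda L}+O\Big(\frac1{\sqrt n}+\sqrt{\frac{e^{\beta L}}{n\lambda}}\Big).$$
If $\lambda>\sqrt n$, every term is $O(n^{-1/2})$. If $\lambda\le\sqrt n$, then $L\sim\log(n/\lambda)\asymp\log n$, and the last term is $O(e^{-(1-\beta)L/2}/\lambda)=o\{1/(\lambda L)\}$. This proves the claims about $\tilde\psi(z)$. Letting $\beta\uparrow1$ gives the upper bound on $\mathcal R_n(\mathcal P')$ in (ii).

*The lower bound $n^{-1/2}$.* Fix $\varepsilon\in(0,1)$. Choose $t_0>0$ and $\mu_0,\mu_1\in\mathcal W_0$, supported in $[t_0,\tau]$, whose means differ by at least $(1-\varepsilon)\tau$. Take $\nu=[2\tau]$ and $\mu=\mu_D$, where $D$ is independent of $Z$ and $P(D=1)=1/2\pm1/(8\sqrt n)$. Even if all labels are observed, Pinsker's inequality gives $\mathrm{TV}\le1/2$. Hence $\mathcal R_n(\mathcal P)\gtrsim n^{-1/2}$.

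For the other lower bounds we may assume $\lambda\le\sqrt n$. Given $L\asymp\log n$, put
$$\lambda'=\min(\sqrt{\lambda L},L^2),\qquad b=\lambda'/\lambda,$$
and take $K$ as in Lemma 2. By (C2), that lemma applies, $b\to0$, and
$$b/K^2\sim\{(1+\varepsilon)^2\lambda L\}^{-1}.\tag{15}$$

*The lower bound over $\mathcal P'$.* Use $L=L_n$ and Nodes B. Let $\kappa$ be the mean of $1/x$ under $\Pi_\pm^*$. The component $\Pi_0$ contributes $O(K^{-1}\log K)$, while $\kappa\ge1$. Thus (11) gives $\kappa\sim4K^2/(\pi\Lambda)$. Put $\gamma=\omega b/\kappa$, which tends to zero.

Define two laws, indexed by $\pm$, with $\mu=\mu_D$ and two types of subgroup.

- With probability $1-\gamma$, $D$ is a fair bit and $\nu=[2\tau]$.
- With probability $\gamma$, draw $(x,D)$ from $\Pi_\pm^*$ if $w(z)\ge0$ and from $\Pi_\mp^*$ otherwise. Set $\nu=(1-bx)[0]+bx[2\tau]$.

The type is drawn independently of $Z$. Condition (C1′) holds because
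$$E\{1/S_\nu(\tau)\mid Z\}=1-\gamma+\gamma\kappa/b\le1+\omega=1/\eta.$$
By (12), $B(z)=(1-a_\pm)F_{\mu_0}^{-1}+a_\pm F_{\mu_1}^{-1}$, where
$$a_\pm=\frac12\pm\frac{\gamma(1-1/K)E|w(z)|}{2\Lambda}.$$
For large $n$ these coefficients lie in $[0,1]$, so both laws belong to $\mathcal P'$. By (15),
$$a_+-a_-\sim\frac{\pi\omega E|w(z)|}{4(1+\varepsilon)^2\lambda L}.$$

Reveal the type of every subgroup. The first type has the same law under both hypotheses. Data of the second type can be generated from the reduced experiment of Lemma 2: draw $M$ death times from $\mu_D$, censor $N-M$ subjects at zero, and censor a further independent Poisson number with mean $\lambda-\lambda'$. For all $n$ subgroups,
$$H^2\le n\gamma e^{-(1+\varepsilon/2)L}\le\omega L^2(n/\lambda)e^{-(1+\varepsilon/2)L}\to0.$$
The two-point bound gives
$$\mathcal R_n(\mathcal P')\ge\{1+o(1)\}\frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac{\pi\tau\omega E|w(z)|}{8\lambda L}.$$
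Letting $\varepsilon\downarrow0$ gives the constant in (ii).

*The lower bound over $\mathcal P$.* Here the small fraction of long survivors plays the role of a rare category in Zeng et al. (2024). Use $L=\log n$ and Nodes A with $h=K^{-2}$, so that $\Lambda\to\cosh2$ by (10). Put $u=\omega b/K^2$. Draw $(x,D)$ from $\Pi_\pm^*$, independently of $Z$, and set
$$\mu=(1-u-bx)\,\mathrm{Unif}[0,t_0]+(u+bx)\mu_D,\qquad\nu=\frac{u\,[t_0]+bx\,[2\tau]}{u+bx}.$$
Since $x\ge K^{-2}$, we have $S_\nu(\tau)\ge1/(1+\omega)=\eta$. Both laws belong to $\mathcal P$ for large $n$.

Given $(x,D)$, the numbers of early deaths, censorings and late deaths are independent Poisson variables. Their means are $\lambda(1-u-b)+\lambda'(1-x)$, $\lambda u$ and $\lambda'x$, and only the late death times depend on $D$. The data can again be generated from the reduced experiment, so $H^2\le ne^{-(1+\varepsilon/2)L}\to0$.

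Apply (9) and (12) with $f(x)=u+bx$. The targets differ by at least $(1-\varepsilon)\tau(1-1/K)u/\Lambda$. By (15), and since $\varepsilon$ is arbitrary,
$$\mathcal R_n(\mathcal P)\ge\{1+o(1)\}\frac{\tau\omega}{2\cosh(2)\,\lambda\log n}.$$
As $2\cosh2<8$, this completes (i) and (ii).

*Proof of (iii).* Suppose $t$ is not an observed time. Then the KM estimator equals $E\{(R/M)\mathbf 1_{M\ge1}\mid\text{data}\}$. This is (6) with $a=R$ if $R\ge1$, and both sides vanish if $R=0$. By Lemma 1, for almost every $t$, its bias given $(\mu,\nu)$ is $-E\{(r/X)e^{-\lambda X}\}$, which lies between $-Ee^{-\lambda X}$ and zero.

Separating the cases $x\le\lambda^{-1/2}$ and $x>\lambda^{-1/2}$ gives
$$e^{-\lambda x}\le\frac1{e\lambda(1-\lambda^{-1/2})}\cdot\frac{1-x}x+e^{-\sqrt\lambda}.$$
Under (C1′), the bias of the KM mean given $Z$ therefore lies between $-\{1+o(1)\}\tau\omega/(e\lambda)$ and zero. Since $Ew(z)=1$, the positive part of $w(z)$ has larger expectation than its negative part. The upper bound follows from (13).

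For the lower bound, take a small $t_0>0$, put $s=1/(\eta\lambda)$, and let
$$\mu=(1-s)\,\mathrm{Unif}[0,t_0]+s\,\mathrm{Unif}[\tau-t_0,\tau].$$
Use $\nu=(1-\eta)[t_0]+\eta[2\tau]$ if $w(z)>0$, and $\nu=[2\tau]$ otherwise. This law belongs to $\mathcal P$. Where $w(z)\le0$, the bias is $O(e^{-\lambda})$.

Where $w(z)>0$ and $t_0<t<\tau-t_0$, the KM estimator is the sample fraction with $T>t_0$, except that it is zero when $R=0$. Its downward bias is at least
$$\frac{s(1-\eta)}{1-s\eta}(e^{-\lambda s\eta}-e^{-\lambda})\sim\frac\omega{e\lambda}.$$
The bias is nonpositive at almost every other $t$. The target stays away from $0$ and $\tau$, so truncation has no asymptotic effect. Apply (13) and let $t_0\downarrow0$. □

### S.1.5 Proof of Theorem 3

*Lower bounds.* Take distinct $\mu_0,\mu_1\in\mathcal W_0$ with quantile functions in $\mathcal V$. The Bernoulli construction in Section S.1.4 gives the lower bound of order $n^{-1/2}$.

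If (C2) fails, then $\lambda\le A\log n$ along a subsequence, for some $A\ge1$. Use Nodes A with $h=\eta$ and $K=\lceil e^2A\log n\rceil$. Draw $(x,D)$ from $\Pi_\pm$, independently of $Z$, and set $\mu=\mu_D$ and $\nu=(1-x)[0]+x[2\tau]$. Both laws satisfy (C1) and $B(z)\in\mathcal V$.

The data laws agree on $\{\max_iN_i\le K\}$, whose complement has probability at most $n(e\lambda/K)^K\le n^{-6}$. The two regression functions are at distance
$$d_{\mathcal W}(\mu_0,\mu_1)/\Lambda\ge d_{\mathcal W}(\mu_0,\mu_1)\varrho^{-K}.$$
Choose $\eta$ so small that $e^2A\log\varrho<\varepsilon$, and apply the two-point bound.

*Upper bound.* Assume (C2) and put $k=\lfloor\sqrt{\lambda\log n}\rfloor$, so that $k/\log n\to\infty$ and $k/\lambda\to0$. We simulate an uncensored cohort of size $k$, in the spirit of Efron's redistribution to the right.

Fix a subgroup and $t\in(0,\tau)$. If $R\ge k$, start a counter at $Q=k$ and read the departures forwards in time. At a death with $y$ subjects remaining just before it, decrease $Q$ by one with probability $Q/y$.

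To find the law of the counter, condition on $(\mu,\nu)$ and use the clock $-\log U$ from Section S.1.1. On this clock each subject leaves at rate one, so deaths occur at rate $y\xi$. Extend the counter to all samples as follows. At a death, decrease it with probability $\min(1,Q/y)$. In addition, decrease it at rate $\max(Q-y,0)\xi$.

The total rate of decrease is then $Q\xi$, whatever the value of $y$. The extended counter is thus a linear death process. By (5), its final value $Q^*$ is binomial with parameters $k$ and $S_\mu(t)$. It equals $Q$ on $\{R\ge k\}$. Consequently $I_j(t)=P(R\ge k,Q\ge j\mid\text{data})$ satisfies
$$|EI_j(t)-P(Q^*\ge j)|\le\min\{P(R<k),P(Q^*\ge j)\}.\tag{16}$$

Let $d=\dim\mathcal V$. The elements of $\mathcal V$ are bounded and continuous outside a common countable set. We can therefore choose continuity points $\alpha_1,\ldots,\alpha_d\in(0,1)$ at which evaluation is injective on $\mathcal V$. Put $j_l=\lceil k(1-\alpha_l)\rceil$ and $a=\min_l(1-\alpha_l)/2$.

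If $S_\mu(t)\le a$, Hoeffding's inequality gives $P(Q^*\ge j_l)\le e^{-2a^2k}$. Otherwise $R$ is Poisson with mean at least $\lambda\eta a$, which exceeds $2k$ for large $n$, so $P(R<k)\le e^{-\lambda\eta a/8}$. Thus (16) is $o(n^{-1/2})$ at $j=j_l$, uniformly in $t$ and over the model.

Let $\mathcal L_kf\in\mathbb R^d$ have as its $l$th coordinate the integral of $f$ against the $\mathrm{Beta}(k-j_l+1,j_l)$ law. The expected $j_l$th largest of $k$ draws from $\mu$ is
$$\int_0^\tau P(Q^*\ge j_l)\,dt=(\mathcal L_kF_\mu^{-1})_l.$$
Apply (13) to the bounded responses $\int_0^\tau I_{j_l}(t)\,dt$. This estimates $\mathcal L_kB(z)$ with expected error $O(n^{-1/2})$ on $\mathcal E$.

On $\mathcal V$, the map $\mathcal L_k$ converges to evaluation at $\alpha_1,\ldots,\alpha_d$, so its inverse is uniformly bounded for large $k$. Apply this inverse and project onto the quantile functions of $\mathcal W$. The projection is nonexpansive, and $\mathcal E^c$ contributes $O(\tau/n)$. The resulting estimator of $m(z)$ has expected Wasserstein error $O(n^{-1/2})$. □
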